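# Orbital Stabilizability of Smooth Nondegenerate Oscillations: An All-or-None Law for Analytic Systems with One Degree of Underactuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual holonomic constraints (VHCs), regular or singular, generate oscillations of mechanical systems with one degree of underactuation. Stabilizability is usually checked afterwards, orbit by orbit. We show that for a real-analytic system on a convex configuration domain the answer does not depend on the orbit, provided the oscillation is $C^\infty$ and its reduced dynamics are not the identity $0=0$. Either the system has an explicit energy integral that no control can change, and then no periodic motion is stabilizable, or every such oscillation is locally orbitally asymptotically stabilizable by smooth static feedback. No assumption is made on the singularities of the constraint or on the transverse linearization. When the latter is uncontrollable, convergence is polynomial. We also give an exact criterion for general smooth periodic motions that cross a singular point at which a certain quadratic form is nonzero.

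## 1 Introduction

We study mechanical systems

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u, \tag{1}$$

where $q$ ranges over a convex open set $\mathcal Q\subset\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^{n-1}$. Here $M$ is positive definite, $C$ is linear in $\dot q$, and $\operatorname{rank}B=n-1$. All coefficients are smooth, which throughout means $C^\infty$. The system is called *analytic* if they are real-analytic.

Let $B_\perp(q)\neq0$ be a left annihilator of $B(q)$, for instance the row of signed maximal minors. Define a row $\omega$, a scalar $\gamma$ and a symmetric bilinear form $S$ by

$$\omega=B_\perp M,\qquad \gamma=B_\perp G,\qquad S(v,v)=(\partial_v\omega)v-B_\perp C(q,v)v .$$

A smooth curve $q(t)$ solves (1) for some input if and only if

$$\dot p=S(\dot q,\dot q)-\gamma(q),\qquad p:=\omega(q)\dot q. \tag{2}$$

The input is then unique and smooth. Substituting a VHC $q=\phi(\theta)$ into (2) gives the reduced dynamics [2]

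$$\alpha(\theta)\ddot\theta+\beta(\theta)\dot\theta^2+\gamma(\phi(\theta))=0,\qquad \alpha=\omega\phi',\quad \beta=\alpha'-S(\phi',\phi').$$

The theory of regular VHCs [3] assumes $\alpha\ne0$, whereas the method of [4] plans motions through zeros of $\alpha$. Surov [1, Theorem 2] proved that a motion which at some instant has $p=0$, $\dot q\neq0$ and $\gamma\ne0$ lies on no controlled invariant VHC. He argued that such motions should be accepted whenever feedback can stabilize them. He verified this for a maneuver of the PVTOL aircraft and concluded that it holds for most members of a larger family.

This raises a question. Once controlled invariance is dropped, *which planned oscillations does the requirement of stabilizability actually exclude?* We use the following terminology.

**Definition 1.** A *periodic motion* is a smooth $T$-periodic solution $q_*$ of (2) for which $X_*=(q_*,\dot q_*)$ embeds $\mathbb R/T\mathbb Z$ in the state space. It is

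- an *oscillation* if $q_*(-t)=q_*(t)$ for a suitable origin of time;
- *degenerate* if both $p$ and $\gamma$ vanish identically along it;
- *smoothly stabilizable* if it is an orbitally asymptotically stable solution under some smooth feedback $u(q,\dot q)$ defined near the orbit.

Every nonconstant periodic solution of a smooth closed loop is smooth and embedded, so these two requirements lose nothing as far as smooth feedback is concerned. For a motion along a VHC, degeneracy means that all three coefficients of the reduced dynamics vanish on the whole interval swept.

**Definition 2.** System (1) has a *passive energy* if $B_\perp$ can be multiplied by a smooth nowhere zero function so that $S\equiv0$ and $\gamma\omega=dU$ for some function $U(q)$.

In that case (2) shows that $I=\frac12p^2+U(q)$ is conserved under every input.

Our main result, Theorem 2, states that for analytic systems this is the only obstruction: without a passive energy, every nondegenerate oscillation is smoothly stabilizable. The known criterion [6], namely stabilizability of the transverse linearization, characterizes exponential stabilizability. It says nothing about asymptotic stabilizability when there is an uncontrollable multiplier on the unit circle, and most of our work concerns that case.

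Section 2 presents a singular oscillation of this kind. Section 3 reduces stabilization to the design of a scalar return map. Section 4 proves the main result, together with Theorem 1 on motions that need not be oscillations. Section 5 treats standard robots and gives counterexamples to weaker hypotheses. Section 6 discusses earlier work, and Section 7 concludes.

### Notation

- The state is $X=(q,\dot q)$. Rows such as $\omega$ are identified with one-forms, and $\partial_v$ is the directional derivative in $q$.
- Along the reference motion, $p_*=\omega(q_*)\dot q_*$ and $e_*=p_*^2/2$.
- We set $Z=\omega^\top/|\omega|^2$ and define the one-form $\eta$ by $\eta v=4S(Z,v)-2S(Z,Z)\,\omega v$.

Multiplying $B_\perp$ by $e^{-\chi/2}$ shows that a passive energy exists if and only if some function $\chi(q)$ satisfies

$$2S(v,v)=(\omega v)(d\chi\, v)\ \text{ for all } v,\qquad d(e^{-\chi}\gamma\omega)=0. \tag{3}$$

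By polarization, any identity $2S(v,v)=(\omega v)(\eta_0v)$ forces $\eta_0=\eta$. Thus $d\chi=\eta$ in (3), and the test is explicit.

## 2 Motivating Example: A Singular Oscillation with an Uncontrollable Mode

On the domain $|z|<1/2$, consider the Lagrangian

$$\tfrac12\left[(1+2z)\dot x^2+(1-2z)\dot y^2+\dot z^2\right]-z(x^2-4y^2),$$

with $x$ and $y$ actuated. Equation (2) reads $\ddot z=\dot x^2-\dot y^2-x^2+4y^2$. It admits the oscillation

$$x_*=\cos t,\qquad y_*=\tfrac12\cos2t,\qquad z_*=\tfrac14\cos2t-\tfrac1{16}\cos4t, \tag{4}$$

which follows the VHC $\phi(\theta)=(\theta,\ \theta^2-\frac12,\ \theta^2-\frac12\theta^4-\frac5{16})$.

**Proposition 1.** *The motion (4) lies on no controlled invariant VHC. Under every smooth feedback that produces it, the linearized Poincaré map has the eigenvalue $1$.*

*Proof.* At $t=\pi/2$ we have $\dot q_*=(-1,0,0)$, $p_*=0$ and $\gamma=-1$, so [1, Theorem 2] gives the first claim.

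Write $\Delta x=x-x_*(t)$, and similarly for the other variables. Put $J=\Delta\dot z-2\dot x_*\Delta x+2\dot y_*\Delta y$. For every input,

$$\dot J=(\Delta\dot x)^2-(\Delta\dot y)^2-(\Delta x)^2+4(\Delta y)^2. \tag{5}$$

Hence the periodic linear form $J$ is conserved by the linearized dynamics. It vanishes on $\dot X_*$, because $\ddot z_*=2\dot x_*^2-2\dot y_*^2$. It therefore defines a left eigenvector of the linearized Poincaré map with eigenvalue $1$. ∎

Neither enforcing a regular VHC nor stabilizing the transverse linearization is possible here. Yet (5) shows that fast vibration of $x$ increases $J$, while fast vibration of $y$ decreases it. We will turn effects of this kind, which in general may be of higher order, into a smooth static feedback.

## 3 Transverse Dynamics and Return Maps

Fix a nondegenerate periodic motion. As in [5], choose coordinates $\tau\in\mathbb R/T\mathbb Z$ and $\rho\in\mathbb R^{2n-1}$ near the orbit, with $\tau(X_*(t))=t$ and $\rho(X_*(t))=0$. Put $w=u-u_*(\tau)$. With $\tau$ as the independent variable, the dynamics of $\rho$ have the $T$-periodic linearization

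$$\rho'=A(\tau)\rho+D(\tau)w. \tag{6}$$

### 3.1 The Uncontrollable Mode

An *invariant covector* on a time interval is a smooth row $\pi(t)$ with two properties: $\pi\dot X_*=0$, and $\pi\,\delta X$ is constant along every solution of the linearization of (1), whatever the input variation.

Solutions $\delta X$ project onto all solutions of (6). Invariant covectors are therefore exactly the rows $\pi=\ell\,d\rho(X_*)$ with $\ell'=-\ell A$ and $\ell D=0$.

**Lemma 1.** *Exactly one of the following holds.*

*(A) System (6) is controllable on every interval of length $2T$.*

*(B) There is a nonzero invariant covector $\pi$ on $\mathbb R$. It spans the invariant covectors on every interval of length at least $T$, and $\pi(t+T)=\pi(t)/\mu$ for some real $\mu\neq0$.*

*In case (B) we have $p_*\not\equiv0$, and there is a smooth scalar $\lambda(t)$ with*

$$\pi\,\delta X=\lambda\,\delta p-\dot\lambda\,\omega\,\delta q-2\lambda S(\dot q_*,\delta q), \tag{7}$$

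$$\lambda\dot p_*-\dot\lambda p_*=2\lambda S(\dot q_*,\dot q_*). \tag{8}$$

*The zeros of $\lambda$ are simple, and $p_*$ vanishes at each of them. Time reversal replaces $\mu$ by $1/\mu$. In particular, $\mu=\pm1$ for an oscillation.*

*Proof.* The velocity part of an invariant covector annihilates $M^{-1}B$, so it equals $\lambda\omega$ for a scalar $\lambda$. Thus $\pi\,\delta X=\lambda\,\delta p+\kappa\,\delta q$ for some row $\kappa$. By (2), $\delta\dot p$ equals $2S(\dot q_*,\delta\dot q)$ plus terms linear in $\delta q$. The coefficient of $\delta\dot q$ in $\frac d{dt}(\pi\,\delta X)=0$ gives $\kappa=-\dot\lambda\omega-2\lambda S(\dot q_*,\cdot)$, which is (7). The condition $\pi\dot X_*=0$ is (8).

The row $\pi$ solves the linear adjoint equation, so by (7) it is determined by $(\lambda,\dot\lambda)$ at one instant. If $\pi\ne0$, the zeros of $\lambda$ are therefore simple, and (8) gives $p_*=0$ at each of them.

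Consider an interval of length at least $T$. If $p_*\equiv0$, then (2) and (8) give $\lambda\gamma=0$. By nondegeneracy $\lambda$ vanishes on a subinterval, so $\pi=0$. Otherwise, at a point where $p_*\ne0$, equation (8) determines $\dot\lambda$ from $\lambda$. The space of invariant covectors thus has dimension at most one.

If (A) fails, there is a nonzero invariant covector on some interval $[t_1,t_1+2T]$. Extend it to $\mathbb R$ by the adjoint equation. The rows $\pi(t)$ and $\pi(t+T)$ are invariant on $[t_1,t_1+T]$, so they are proportional there, and hence on $\mathbb R$. It follows that $\pi$ is invariant on $\mathbb R$, which gives (B).

Finally, $\pi(-t)\operatorname{diag}(I_n,-I_n)$ is an invariant covector of the motion $q_*(-t)$, with multiplier $1/\mu$. ∎

We call $\mu$ the *uncontrollable multiplier*. Set $E(\tau)=\mathbb R^{2n-1}$ in case (A) and $E(\tau)=\ker\ell(\tau)$ in case (B). These subspaces are invariant under (6) for all inputs. The next lemma is the classical Gramian construction [10], restricted to $E$.

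**Lemma 2.** *There are a smooth $T$-periodic gain $K$ and a $T$-periodic norm on $E$ in which all solutions of $\rho'=(A+DK)\rho$ in $E$ contract at least as fast as $e^{-\tau}$.*

*Proof.* Let $\Phi$ be the transition matrix of $A$, and put

$$\mathcal G(\tau)=\int_\tau^{\tau+2T}e^{-2(s-\tau)}\Phi(\tau,s)D(s)D(s)^\top\Phi(\tau,s)^\top ds .$$

By Lemma 1 the range of $\mathcal G(\tau)$ is $E(\tau)$. The rank is constant, so the pseudoinverse $\mathcal G^+$ is smooth and periodic. Differentiation gives

$$\mathcal G'\succeq A\mathcal G+\mathcal GA^\top+2\mathcal G-DD^\top.$$

Take $K=-D^\top\mathcal G^+$. For a solution in $E$, let $y=\mathcal G^+\rho$ and $|\rho|^2=y^\top\mathcal Gy$. Then $(|\rho|^2)'=2y^\top\rho'-y^\top\mathcal G'y\le-2|\rho|^2$. ∎

**Remark 1.** In case (A), and in case (B) with $|\mu|<1$, the feedback $w=K(\tau)\rho$ places all transverse multipliers inside the unit circle. The orbit is then exponentially stable. In case (B), $\mu$ is a transverse multiplier under every smooth feedback that produces the motion. So $|\mu|>1$ excludes stability, and $|\mu|=1$ excludes exponential stability.

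For the rest of this section we assume case (B) and write $m=\lambda p_*$. By Lemma 1, $m\ne0$ wherever $p_*\ne0$.

### 3.2 Deformations of the Constraint

Let $c(\theta)$ be a curve with $\omega(c)c'\ne0$. For motion along $c$ with nonzero speed, in either direction, (2) is equivalent to a linear equation for $e=p^2/2$:

$$\frac{de}{d\theta}=L(c,c')\,e-\gamma(c)\,\omega(c)c',\qquad L(q,v)=\frac{2S(v,v)}{\omega v}. \tag{9}$$

This is the familiar integrability of the reduced dynamics [2, 11].

Call an instant $a$ with $p_*(a)\ne0$ a *gate*. A motion *passes the gate $a$ with label $\xi$* if, for $\theta$ near $a$, it has the form $q_*(\theta(t))$ with $\dot\theta>0$, and $\dot\theta^2=1+\xi$ at $\theta=a$. By (9), the label determines the motion near the gate up to a time shift.

A *transition* from a gate $a$ to a gate $b>a$ is a smooth family of motions that pass $a$ with label $\xi$ and then pass $b$ with some label $H$. The family depends on small $\xi$, and possibly on further small parameters $s$. It reduces to $q_*$ when all parameters vanish, and the neighborhoods of the gates do not depend on the parameters. Consecutive transitions concatenate smoothly, and their maps $H$ compose.

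The state at a gate is $(q_*(a),\sqrt{1+\xi}\,\dot q_*(a))$. Suppose a smooth family $X(t,\sigma)$ with $X(t,0)=X_*(t)$ passes $a$ with label $\xi(\sigma)$. The variation of the passage time is annihilated by $\pi$, since $\pi\dot X_*=0$. Hence (7) gives

$$\pi\,\partial_\sigma X|_{\sigma=0}=\tfrac12m(a)\,\xi'(0). \tag{10}$$

The left side is constant in time. So every transition satisfies

$$\partial_\xi H(0,0)=m(a)/m(b),\qquad \partial_sH(0,0)=0. \tag{11}$$

The next lemma carries a family of motions across arbitrary singularities of the reduced dynamics, by letting it leave the constraint.

**Lemma 3.** *There is a transition between any two gates $a<b$. If $q_*$ is even about $t_0=(a+b)/2$ and $\lambda(t_0)=0$, it can be chosen with $H(\xi)\equiv\xi$.*

*Proof.* Choose $N_0\in\mathbb R^{2n}$ with $\pi(t_0)N_0\ne0$. Let $q_\sigma$ solve (1) with the input $u_*(t)$ and the state $X_*(t_0)+\sigma N_0$ at time $t_0$.

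Take a small $\delta$ such that $p_*\neq0$ on $[a-\delta,a+3\delta]$ and on $[b-3\delta,b+\delta]$. Let $\kappa$ be a smooth cutoff, even about $t_0$, equal to $1$ on $[a+2\delta,b-2\delta]$ and to $0$ outside $[a+\delta,b-\delta]$. Consider the curve

$$c_\sigma=q_*+\kappa\,(q_\sigma-q_*).$$

Its middle part is traversed by the motion $q_\sigma$. On the two end intervals $\omega(c_\sigma)c_\sigma'\ne0$ for small $\sigma$, so (9) continues that motion along $c_\sigma$ through both gates. Let $\xi_a(\sigma)$ and $\xi_b(\sigma)$ be the labels. By (10), $\xi_a'(0)\ne0$, and we obtain a transition with $H=\xi_b\circ\xi_a^{-1}$.

If $\lambda(t_0)=0$, then by (7) we may take $N_0=(Z,0)$. If moreover $q_*$ is even about $t_0$, so is $u_*$, and $q_\sigma$ is at rest at $t_0$. By uniqueness $q_\sigma$ and its continuation are even about $t_0$. Hence $\xi_a=\xi_b$. ∎

A *window* is an interval $[a,b]$ on which $p_*\ne0$. Let $Y\in C_c^\infty((a,b),\mathbb R^n)$ be small in $C^1$. Solving (9) along $q_*+Y$ gives an increasing affine map $H_Y$ from labels at $a$ to labels at $b$. For any fixed $Y$, the maps $H_{sY}$ come from a transition with parameter $s$.

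**Lemma 4.** *Let $t_1$ be interior to a window $[a,b]$. Let $v_1\in\ker\omega(q_*(t_1))$ satisfy $S(v_1,v_1)\ne0$. Then for some $Y$ the number $m(b)\,\partial_s^2H_{sY}(0)|_{s=0}$ is nonzero and has the sign of $\lambda(t_1)S(v_1,v_1)$.*

*Proof.* Put $c_s=q_*+sY$, $L_s=L(c_s,c_s')$ and $F_s=L_se_*-\gamma(c_s)\omega(c_s)c_s'$. Variation of constants in (9) gives

$$e_*(b)H_{sY}(0)=\int_a^b\exp\Big(\int_\theta^bL_s\Big)(F_s-F_0)\,d\theta .$$

The second derivative at $s=0$ is

$$\int_a^b\exp\Big(\int_\theta^bL_0\Big)\Big[\partial_s^2F_s+2\,\partial_sF_s\int_\theta^b\partial_sL_s\Big]_{s=0}d\theta. \tag{12}$$

Choose a smooth field $v(\theta)\in\ker\omega(q_*(\theta))$, supported near $t_1$, such that $v(t_1)=v_1$ and $S(v,v)$ does not change sign. Take $Y=k^{-1}v\sin k\theta$ with $k$ large. Then $Y=O(1/k)$ and $Y'=v\cos k\theta+O(1/k)$.

At $s=0$ we have $\partial_sF_s=O(1)$, and integration by parts gives $\int_\theta^b\partial_sL_s=O(1/k)$. Since $\omega v=0$,

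$$\partial_s^2F_s=2p_*S(v,v)\cos^2k\theta+O(1/k).$$

Thus (12) tends to $\int_a^b\exp(\int_\theta^bL_0)\,p_*S(v,v)\,d\theta$. Both $\lambda$ and $p_*$ have constant sign on the window, and the claim follows. ∎

Lemma 4 gives nothing if $S$ vanishes on $\ker\omega$. For analytic systems, however, some deformation has an effect at finite order unless there is a passive energy.

**Lemma 5.** *Suppose the system is analytic and has no passive energy. Then every window admits a $Y$ for which $\partial_sH_{sY}(\xi)$ is a nonzero analytic germ at $(\xi,s)=(0,0)$.*

*Proof.* Take $B_\perp$ analytic. Let $\mathcal U$ be a small open $C^1$-ball about zero in $C_c^\infty((a,b),\mathbb R^n)$. For $Y\in\mathcal U$, the coefficients of (9) along $q_*+sY$ extend holomorphically in $s$ to a neighborhood of $[0,1]$, uniformly in $\theta$. So do the two coefficients of the affine map $H_{sY}$. If the lemma fails, it follows that $H_Y=H_0$ for all $Y\in\mathcal U$.

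The slope of $H_Y$ is a constant multiple of $\exp\int_a^bL(c,c')\,d\theta$, where $c=q_*+Y$. This integral is therefore constant on $\mathcal U$, and all these curves satisfy the Euler–Lagrange equation

$$L_{vv}c''+L_{vq}c'-L_q=0.$$

Their 2-jets at the midpoint of the window cover an open set. Hence $L_{vv}=0$ on a product of balls in $(q,v)$. Since $L$ is homogeneous of degree one in $v$, it equals $\eta_0(q)v$ there, and the Euler–Lagrange equation becomes $d\eta_0=0$. As noted after (3), $\eta_0=\eta$. The analytic identities

$$2S(v,v)=(\omega v)(\eta v),\qquad d\eta=0$$

thus hold on an open set, and hence everywhere.

Since $\mathcal Q$ is convex, $\eta=d\chi$ for an analytic $\chi$. Replace $B_\perp$ by $e^{-\chi/2}B_\perp$. This leaves the labels unchanged and makes $S\equiv0$.

Now (9) gives $e(b)-e(a)=-\int_c\gamma\omega$, so this integral is also constant on $\mathcal U$. Its Euler–Lagrange equation gives $d(\gamma\omega)=0$ on an open set, and hence on $\mathcal Q$. Therefore $\gamma\omega=dU$, and the system has a passive energy, a contradiction. ∎

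### 3.3 Synthesis of Static Feedback

**Proposition 2.** *Let $\mu=\pm1$. Suppose that some transition from a gate $a$ to the gate $a+T$ has the map*

$$P(\xi)=\mu(\xi-c\,\xi^N)+O(\xi^{N+1}),\qquad c>0,\quad N\ge3\text{ odd}. \tag{13}$$

*Then the motion is smoothly stabilizable, and the distance of nearby solutions from the orbit is $O(t^{-1/(N-1)})$.*

*Proof.* Shift time so that $a=0$. Write the motions of the transition as graphs $\rho=R(\tau,\xi)$, $w=W(\tau,\xi)$ over $-\delta<\tau<T+\delta$. A label determines the motion near a gate, so for small $\delta$

$$(R,W)(\tau+T,\xi)=(R,W)(\tau,P(\xi)),\qquad|\tau|<\delta. \tag{14}$$

By (10), $\ell(\tau)\,\partial_\xi R(\tau,0)=m(0)/2\ne0$. The equation $\ell(\tau)\big(\rho-R(\tau,\hat\xi)\big)=0$ therefore defines a smooth function $\hat\xi(\tau,\rho)$ for small $\rho$. With $K$ from Lemma 2, set

$$u=u_*(\tau)+W(\tau,\hat\xi)+K(\tau)\big(\rho-R(\tau,\hat\xi)\big). \tag{15}$$

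Since $\ell(\tau+T)=\pm\ell(\tau)$, relation (14) gives $\hat\xi(\tau,\rho)=P(\hat\xi(\tau+T,\rho))$ for $|\tau|<\delta$. So (15) takes the same value at $\tau$ and at $\tau+T$, and it defines a smooth static feedback near the orbit.

Every graph $R(\cdot,\xi)$ is a closed-loop solution. The differential of $\hat\xi$ at $\rho=0$ vanishes on $E$, so on $E$ the closed-loop linearization is $A+DK$.

On the section $\tau=0$, use coordinates $\rho=R(0,\xi)+\nu$ with $\nu\in E(0)$. The Poincaré map sends $(\xi,0)$ to $(P(\xi),0)$, and its derivative at the origin contracts $E(0)$ in the norm of Lemma 2. Near the origin, the image $(\xi^+,\nu^+)$ of $(\xi,\nu)$ therefore satisfies

$$|\nu^+|\le\kappa|\nu|,\qquad|\xi^+|\le|\xi|-\tfrac c2|\xi|^N+c_1|\nu|$$

for constants $\kappa<1$ and $c_1>0$. Put $V=|\xi|+\frac{c_1+1}{1-\kappa}|\nu|$. Then, for some $c_2>0$,

$$V^+\le V-\tfrac c2|\xi|^N-|\nu|\le V-c_2V^N .$$

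This proves asymptotic stability, with $V=O(k^{-1/(N-1)})$ after $k$ returns. The return times are close to $T$, which gives the stated rate. ∎

## 4 Stabilizability of Periodic Motions

We first show that a zero of $p_*$ can force the second variation to take both signs, as it does in (5).

**Proposition 3.** *Assume case (B) with $\mu=\pm1$. Suppose that at some instant $t_0$ either*

*(i) $p_*(t_0)=0$ and $\lambda(t_0)\ne0$, or*

*(ii) $\lambda(t_0)=0$ and $S$ does not vanish identically on $\ker\omega(q_*(t_0))$.*

*Then there is a transition satisfying (13) with $N=3$.*

*Proof.* We claim that there are instants $t_1<t_2<t_1+T$ with $p_*(t_i)\ne0$, and vectors $v_i\in\ker\omega(q_*(t_i))$, such that the two numbers $\lambda(t_i)S(v_i,v_i)$ have opposite signs.

Assume (i). By Lemma 1, the quotient $r=p_*/\lambda$ is smooth and not identically zero. It vanishes at $t_0$ and at $t_0+T$. The vector $v=\dot q_*-p_*Z$ lies in $\ker\omega$ and satisfies $S(v,v)=S(\dot q_*,\dot q_*)-\frac12p_*\,\eta\dot q_*$. By (8),

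$$2\lambda S(v,v)=\lambda^2\big(\dot r-(\eta\dot q_*)\,r\big).$$

The function $r\exp(-\int\eta\dot q_*\,dt)$ vanishes at both ends of any component of $\{r\ne0\}$ in $(t_0,t_0+T)$. Its derivative therefore takes both signs on that component. The zeros of $\lambda$ are isolated, so both signs occur at points where $\lambda\ne0$, and there $p_*=\lambda r\ne0$. This proves the claim.

Now assume that (ii) holds and that (i) holds at no instant. Then $p_*\ne0$ wherever $\lambda\ne0$. Choose a continuous field $v\in\ker\omega$ with $S(v,v)\ne0$ near $t_0$. Since $\lambda$ changes sign at $t_0$, the claim follows again.

Take windows $[a_i,b_i]$ around $t_i$ with $b_1<a_2$ and $b_2<a_1+T$, and choose $Y_i$ by Lemma 4. Join the transitions $H_{s_iY_i}$ by those of Lemma 3 to obtain a transition from $a_1$ to $a_1+T$. By (11), its map is

$$\mu\xi+Q(\xi,s)+O(|(\xi,s)|^3),\qquad s=(s_1,s_2),$$

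where $Q$ is a quadratic form with

$$Q(0,s)=\frac1{2m(a_1+T)}\sum_{i=1}^2m(b_i)\,\partial_\sigma^2H_{\sigma Y_i}(0)\big|_{\sigma=0}\;s_i^2 .$$

This last form is nondegenerate and indefinite. The conic $Q(1,\cdot)=0$ is thus a hyperbola or a pair of crossing lines, and it contains a point $\bar s$ with $\nabla_sQ(1,\bar s)\ne0$.

Substitute $s=\bar s\,\xi+\tilde s\,\xi^2$. The map becomes

$$\mu\xi+\big(c_0+\nabla_sQ(1,\bar s)\cdot\tilde s\big)\xi^3+O(\xi^4),$$

where $c_0$ does not depend on $\tilde s$. Choose $\tilde s$ so that the cubic coefficient equals $-\mu$. ∎

**Theorem 1.** *Let $q_*$ be a nondegenerate periodic motion of a smooth system (1). Suppose that at some instant $t_s$ we have $p_*(t_s)=0$ and $S$ does not vanish identically on $\ker\omega(q_*(t_s))$. Then $q_*$ is smoothly stabilizable if and only if it has no uncontrollable multiplier with $|\mu|>1$. If $|\mu|=1$, the rate $O(t^{-1/2})$ is attained. In particular, at least one of the motions $q_*(t)$ and $q_*(-t)$ is smoothly stabilizable.*

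*Proof.* By Remark 1, only case (B) with $\mu=\pm1$ remains. Depending on whether $\lambda(t_s)$ vanishes, either (i) or (ii) holds at $t_s$, and Propositions 3 and 2 apply. The last assertion follows because time reversal preserves the hypotheses and inverts $\mu$. ∎

The hypothesis on $S$ holds whenever the motion crosses a singular point of a VHC with $\alpha'(\theta_s)\ne\beta(\theta_s)$. Indeed, at such a point $\phi'\in\ker\omega$ and $S(\phi',\phi')=\alpha'-\beta$.

For oscillations of analytic systems, no condition at any particular point is needed. The reason is that a deformation traversed backwards has the inverse effect, so an effect of any order is available with both signs.

**Theorem 2.** *Let system (1) be analytic.*

*(a) If it has a passive energy, then no periodic motion can be made orbitally asymptotically stable by any control law.*

*(b) If it has none, then every nondegenerate oscillation is smoothly stabilizable. Convergence is exponential when the transverse linearization is controllable. Otherwise it is $O(t^{-1/(N-1)})$ for some odd $N\ge3$ depending on the oscillation.*

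*Proof.* (a) The function $I=\frac12p^2+U$ is conserved under every input and is not constant on any open set. Arbitrarily near the orbit there are thus states where $I$ differs from its value on the orbit. No solution from such a state converges to the orbit.

(b) Case (A) is covered by Remark 1. In case (B), Lemma 1 gives $\mu=\pm1$. The oscillation is even about every multiple of $T/2$, so $p_*(0)=p_*(T/2)=0$. If $\lambda$ is nonzero at either instant, Propositions 3 and 2 finish the proof.

Suppose then that $\lambda(0)=\lambda(T/2)=0$, so that also $\lambda(T)=0$. Since $p_*$ is odd and not identically zero, there is a window $[a,b]\subset(0,T/2)$. Choose $Y$ by Lemma 5, and concatenate four transitions:

1. From $a$ to $b$, follow $q_*+s_1Y$. The map is $H_{s_1Y}$.
2. From $b$ to $T-b$, use the identity transition of Lemma 3.
3. From $T-b$ to $T-a$, follow the curve $(q_*+s_2Y)|_{[a,b]}$ backwards. Since (9) holds in both directions, the map is $H_{s_2Y}^{-1}$.
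4. From $T-a$ to $T+a$, use the identity transition of Lemma 3.

The resulting map is $P=H_{s_2Y}^{-1}\circ H_{s_1Y}$, and (11) shows that $\mu=1$. Let $h(\xi,s)=\partial_sH_{sY}(\xi)$, and let $\Lambda(s)>0$ be the slope of the affine map $H_{sY}$. Then

$$P(\xi)-\xi=\frac1{\Lambda(s_2)}\int_{s_2}^{s_1}h(\xi,s)\,ds .$$

By Lemma 5, $h$ has a nonzero lowest homogeneous Taylor term $h_k$, of some degree $k\ge0$. Choose $\varepsilon$ with $h_k(1,\varepsilon)\ne0$, and choose $j\in\{2,3\}$ so that $N=k+j$ is odd. Set

$$s_2=\varepsilon\xi,\qquad s_1=\varepsilon\xi-\frac{\Lambda(0)}{h_k(1,\varepsilon)}\,\xi^j .$$

Then $P(\xi)=\xi-\xi^N+O(\xi^{N+1})$, and Proposition 2 applies. ∎

**Corollary 1.** *Write an analytic system (1) as $\dot X=f+\sum g_iu_i$. If $\mathrm{Lie}\{f,g_1,\dots,g_{n-1}\}$ has rank $2n$ at a single state, anywhere in the state space, then every nondegenerate oscillation is smoothly stabilizable.*

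*Proof.* A passive energy $I$ would be annihilated by $f$, by the $g_i$ and by all their brackets. It would then be constant near that state, which is impossible. ∎

## 5 Examples

### 5.1 Standard Underactuated Robots

We regard angles as real variables. By (3), there is no passive energy if $S(v,v)\ne0$ for a single vector $v\in\ker\omega$.

*PVTOL aircraft.* For the model in [1], $\omega=(\cos\psi,\sin\psi,0)$ and $S(\dot q,\dot q)=\dot\psi(\dot z\cos\psi-\dot x\sin\psi)$. The vector $v=(-\sin\psi,\cos\psi,1)$ lies in $\ker\omega$ and gives $S(v,v)=1$.

*Pendubot, cart-pendulum and Furuta pendulum.* With $q_2$ passive, $S=\frac12\partial_{q_2}M$. The vector $v=(M_{22},-M_{12})$ lies in $\ker\omega$ and gives

$$S(v,v)=\tfrac12M_{22}^2\,\partial_{q_2}(\det M/M_{22}).$$

In the standard models $M_{22}$ is constant and $\det M=k_1-k_2\cos^2q_2$ with $k_2>0$. So this expression is not identically zero.

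*Acrobot.* Here $S\equiv0$, so $\chi$ in (3) must be constant. The model has

$$\omega=(k_1+2k_3\cos q_2,\ k_2+k_3\cos q_2),\qquad\gamma=k_4\cos q_1+k_5\cos(q_1+q_2),$$

with $k_3k_5\ne0$. The coefficient of $dq_1\wedge dq_2$ in $d(\gamma\omega)$ contains the harmonic $\frac32k_3k_5\sin(q_1+2q_2)$, so (3) fails.

By Theorem 2, all nondegenerate oscillations of these five systems are smoothly stabilizable, whichever VHC generated them. The motion (4) is covered by Theorem 1, with the rate $O(t^{-1/2})$.

### 5.2 The Hypotheses Cannot Be Dropped

*Nondegeneracy.* The system $\ddot x=u$, $\ddot z=(1+x^2)z$ has no passive energy, because $S\equiv0$ and $(1+x^2)z\,dz$ is not closed. The oscillation $x=\cos t$, $z=0$ is degenerate. It cannot be stabilized, since $z$ grows without bound whenever $z(0)>0$ and $\dot z(0)>0$.

*Symmetry in time.* The analytic system

$$\ddot x=u,\qquad\ddot z=-z+\dot z\,(z\dot x-x\dot z)(x^2+z^2-1)^2$$

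has the form (1). It has no passive energy, because $\eta=2(x^2+z^2-1)^2(z\,dx-x\,dz)$ is not closed. The periodic motion $(x,z)=(\sin t,\cos t)$ is nondegenerate and crosses singular points, but it is not an oscillation. Near its orbit,

$$\tfrac d{dt}\,\tfrac12(\dot z^2+z^2)=\dot z^2(z\dot x-x\dot z)(x^2+z^2-1)^2\ge0 .$$

A solution that starts with $\dot z^2+z^2>1$ and stays near the orbit therefore cannot converge to it. The differential of $\dot z^2+z^2$ is an invariant covector with $\mu=1$. So this example also shows that the condition on $S$ in Theorem 1 is needed.

*Analyticity.* A smooth system may coincide with $\ddot x=u$, $\ddot z=-z$ near a nondegenerate oscillation and violate (3) elsewhere. That oscillation is not stabilizable.

## 6 Discussion of Earlier Results

The designs in [1, 2, 6] rely on controllability or stabilizability of a periodic linear system, verified for the chosen orbit. The bracket test from [9], as used in [1], is also evaluated on the orbit, and it concerns steering between states. Corollary 1 requires one evaluation for the whole system and yields smooth static feedback.

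Several ingredients of our construction have precedents.

- Deforming a regular VHC in order to regulate its energy underlies the dynamic and hybrid controllers of [6, 7].
- Scalar return maps that are affine in the squared momentum are central to hybrid zero dynamics [11].
- Proposition 2 is a periodic form of center manifold design [12], and the oscillating variations in Lemma 4 are those of the classical Legendre condition.
- Families of symmetric periodic motions are used to stabilize reversible systems in [13].

The closest work on uncontrollable transverse linearizations that we know is [8]. It treats a circular motion of a Dubins car and proves orbital stability, with convergence on a level set of the conserved speed. That situation is analogous to part (a) of Theorem 2. We know of no earlier result of the type of part (b), in which the absence of a conserved quantity suffices for smooth asymptotic stabilization.

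In the critical case $\mu=\pm1$, the feedback (15) does keep a two-dimensional surface through the orbit invariant and attractive, namely $\rho=R(\tau,\xi)$. This surface involves velocities, as the virtual nonholonomic constraints of [14] do. It is therefore not subject to the obstruction of [1, Theorem 2].

## 7 Concluding Remarks

For an analytic system with one degree of underactuation, smooth stabilizability of nondegenerate oscillations is a property of the system alone, and it is decided by the test (3). If there is no passive energy, a planner may use any VHC, regular or singular, that produces a smooth nondegenerate oscillation. The transverse linearization then decides only whether convergence can be exponential.

The results are local. They do not cover motions of finite smoothness, which the method of [4] can also produce, or forces such as viscous friction that break the symmetry of (1) under time reversal.
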